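# Taking NOTES: Polynomial-Time No-Regret Learning When Opponents Act at Unknown States

Claude

*Autonomous unpublished manuscript*

## Abstract

We propose *NOTES* (**N**o-regret **O**ptimization over **T**raversed **E**dge **S**ets), an algorithm for episodic environments in which unobserved, adaptive opponents control the transitions at an unknown set of state-action pairs and react to what they see there. This set may be large and may meet every time step. Suppose there are $K$ episodes, horizon $H$, $S$ states and $A$ actions, and that no trajectory crosses the set more than $\Lambda$ times. From bandit feedback, NOTES attains regret
$$\tilde O\big(H^2S^2A\,(eHS^2A/\Lambda)^{\Lambda/2}\sqrt K\big)$$
against all history-dependent policies, in time polynomial in $H,S,A,K$. To our knowledge, earlier sublinear guarantees for this setting are exponential in $H$ already at $\Lambda=1$. If $\Lambda$ is also unknown, the exponent $\Lambda/2$ becomes $\Lambda$, and we prove that both exponents of $HA/\Lambda$ are optimal. As a consequence, independent players can efficiently learn coarse correlated equilibria of imperfect-information games with boundedly many interactions per player, without knowing where they interact.

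## 1 Introduction

An agent that rarely meets other agents should be able to learn almost as quickly as one that is alone. Existing theory mostly covers the two extremes. With fixed transitions, regret $\mathrm{poly}(H,S,A)\sqrt K$ is attainable even under adversarial losses (Jin et al., 2020). When an unobserved opponent influences every transition, regret must be exponential in the horizon (Tian et al., 2021; Liu et al., 2022).

Schlisselberg et al. (2026) recently studied the ground in between, motivated by systems with a few vulnerable states. Their bounds are exponential only in the number of adversarial *time steps*. However, a vulnerable state can often be reached at many different times. Every step is then adversarial, even if each trajectory meets the opponent just once. Moreover, they handle unknown locations by running one learner per candidate set. There are exponentially many candidate sets of states, so this does not extend. It has remained open whether no-regret learning is tractable when the opponent acts at unknown states.

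We show that it is. NOTES carries a small notebook through each episode and decides, after each transition, whether to write that transition down. Writing decisions are learned by regret minimization, along with ordinary actions. The algorithm never tries to identify where the opponent acts.

The analysis rests on *clean segments*, which are stretches of a trajectory whose endpoints cannot be joined through the opponent's territory. Cutting a trajectory into such segments takes at most $\Lambda$ notes. These notes determine everything the opponent has seen, whichever policy wrote them. Loss estimates are therefore valid wherever the comparator needs them. Elsewhere they can be badly wrong, but a log-barrier update tolerates this.

### 1.1 Related Work

The closest work is Schlisselberg et al. (2026), whose adversary is Markov within each episode and confined to $\Lambda$ fixed steps. For known steps, their leading regret term is $\tilde O(HS^\Lambda\sqrt{KSA^{\Lambda+1}})$. For unknown steps and known $\Lambda$, their rate is $K^{2/3}$. They also raise the question of computational hardness. Their *conditioned occupancy measures* append the adversarial transitions to the state. Our notebooks are such conditions, chosen by the learner.

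For fully adversarial transitions, Wang et al. (2026) obtain minimax regret $\tilde\Theta(\sqrt{(SA)^HK})$. Algorithms for extensive-form games (Kozuno et al., 2021; Fiegel et al., 2023) apply to our model, but scale with the number of histories. Corruption-robust bounds (Jin et al., 2023) can be linear in $K$ when one pair is attacked in every episode. Appendix D discusses further work and credits the tools we use.

## 2 Preliminaries

### 2.1 Decision Processes with Exposed Pairs

An episode has $H\ge2$ steps and starts at $s_1$. There are $S$ states per step and $A\ge2$ actions, and each state is tagged with its step. A *pair* is $x=(s,a)$, an *edge* is $e=(s,a,s')$, and a *path* is a sequence of consecutive edges. Put $M=HS^2A$, which exceeds the number of edges.

Three objects are fixed in advance and unknown to the learner:

- a set $B$ of *exposed* pairs;
- a transition kernel $P(\cdot\mid x)$ for the pairs $x\notin B$;
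- a set $G$ containing every edge that can have positive probability.

The *record* $\mathrm{rec}(\tau)$ of a path $\tau$ is the subsequence of its edges that leave exposed pairs. The *interaction depth* $\Lambda$ is the largest length of the record of a $G$-path from $s_1$.

Before episode $k$, an adversary who knows all earlier episodes chooses kernels $P_k(\cdot\mid x,r)$ for $x\in B$ and mean losses $\ell_k(x,r)\in[0,1]$ for all $x$. Here $r$ is the record so far, so the adversary can react within the episode. The learner sees its own states and actions. After the episode it sees losses $y_{k,1},\dots,y_{k,H}\in[0,1]$. Given the past, the adversary's choice, and the learner's path and coins through its $h$-th action, $y_{k,h}$ has mean $\ell_k(x,r)$ at the current pair and record.

A *policy* maps the path so far to a distribution over actions. Let $V_k(\pi)$ be its expected total loss in episode $k$. The regret against $\pi$ is
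$$\mathrm{Reg}(\pi)=\sum_{k,h}y_{k,h}-\sum_kV_k(\pi).$$

This model includes MDPs with $\Lambda$ adversarial steps. It also includes Markov games against unobserved Markov opponents, where $B$ consists of the pairs at which their actions affect the transition.

### 2.2 Games with Sparse Interactions

Each of $n$ players has private states and actions and an exposed set $B_i$. There is also a hidden state $\omega_h$ in an arbitrary finite set.

At each step, a player at an exposed pair emits that pair as a signal. Any other player emits a blank and moves independently by its own fixed kernel. The next hidden state and the next states of the exposed players are drawn jointly, given $\omega_h$ and the signals. Each player's loss is an arbitrary $[0,1]$-valued function of $\omega_h$ and all current pairs. Players observe only their own paths and, after the episode, their own losses. The game has depth $\Lambda$ if every player has interaction depth at most $\Lambda$.

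A distribution over joint policies is an *$\varepsilon$-coarse correlated equilibrium* (CCE) if no player can lower its expected loss by more than $\varepsilon$ by switching to a fixed policy.

## 3 Occupancy Measures and Game Trees

### 3.1 Flows on Decision Graphs

A *decision graph* is a finite rooted acyclic graph. Each node $v$ has a set $C(v)$ of choices, and a choice $c$ leads to nodes $v'$ with weights $w(c,v')\ge0$. We keep only nodes reachable through positive weights. A *flow* is a vector $\mu\ge0$ with
$$\sum_{c\in C(v)}\mu(c)=\mathbf 1\{v=\text{root}\}+\sum_c\mu(c)\,w(c,v)\qquad\text{for all }v.$$

Any rule for making choices, history-dependent or not, induces a flow. Its value at $c$ is the sum, over routes from the root through $c$, of the product of the choice probabilities and weights. Conversely, a flow $\mu$ is induced by the rule that picks $c\in C(v)$ with probability proportional to $\mu(c)$. Both facts follow by induction from the root.

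### 3.2 Merging vs. Remembering

If nodes are states, flows are occupancy measures (Zimin and Neu, 2013). The graph is small, but it merges paths that the opponent treats differently, which biases importance-weighted loss estimates. If nodes are whole paths, flows are weighted sequence-form strategies. The bias disappears, but the graph is exponentially large. Remembering only the record would suffice, if we knew $B$.

## 4 Taking NOTES

Consider a courier whose route crosses a border once, at one of many crossings and at a route-dependent time. An opponent controls some of the crossings. The courier knows neither which ones nor where the border lies. Here $\Lambda=1$, although the opponent can be met at every step. Transition frequencies need not reveal the opponent, who can keep them fixed while correlating outcomes with later losses.

*Can the courier learn what to remember without learning where the opponent is?*

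### 4.1 Clean Segments

**Definition 4.1 (Canonical notebook).** An ordered pair of states $(s,s')$ is *clean* if no $G$-path from $s$ to $s'$ has an edge leaving an exposed pair. In particular, $(s,s)$ is clean.

Given a $G$-path $\tau$ from $s_1$, set the *anchor* to $s_1$ and read the edges in order. On reading $(s,a,s')$, if $(\text{anchor},s')$ is not clean, write the edge down and move the anchor to $s'$. The written edges form the *canonical notebook* $\mathrm{nb}(\tau)$.

The canonical notebook can contain edges that leave unexposed pairs. Such entries certify that the opponent was avoided.

**Lemma 4.2.** Let $\tau$ be a $G$-path from $s_1$ to $s$.

1. $|\mathrm{nb}(\tau)|\le\Lambda$.
2. All $G$-paths from $s_1$ to $s$ that contain $\mathrm{nb}(\tau)$ have the same record, namely the edges of $\mathrm{nb}(\tau)$ that leave exposed pairs.

*Proof.* Consecutive anchors form a pair that is not clean, so some $G$-path between them has a nonempty record. Concatenating these paths gives a $G$-path from $s_1$ whose record has length at least $|\mathrm{nb}(\tau)|$. This proves (1).

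After each edge is processed, the anchor and the current state form a clean pair. Take any $G$-path from $s_1$ to $s$ containing $\mathrm{nb}(\tau)$ and delete those edges. Each remaining piece runs from an anchor to the start of the next written edge, or to $s$. Its endpoints form a clean pair, so it contributes nothing to the record. ∎

Let $\Lambda(\pi)$ be the largest $|\mathrm{nb}(\tau)|$ over $G$-paths from $s_1$ whose actions all have positive probability under $\pi$. Then $\Lambda(\pi)\le\Lambda$, and the gap can be large. For example, if the first action chooses between disjoint stationary and adversarial regions, every policy that enters the stationary region has $\Lambda(\pi)=0$.

### 4.2 Estimating the Stationary Transitions

Fix $\delta\in(0,1)$ and let $\iota=4\ln(6MK/\delta)$. For an edge $e=(x,s')$, let $N(e)$ and $N(x)$ be the current visit counts, and put $\alpha(e)=3\sqrt{\iota/\max\{1,N(e)\}}$. If $\alpha(e)>1/2$, set $w(e)=\kappa(e)=0$. Otherwise define a weight and a damping factor by
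$$w(e)=(1-\alpha(e))\frac{N(e)}{N(x)},\qquad \kappa(e)=\frac{1-\alpha(e)}{1+\alpha(e)}.$$
We use these formulas at all edges. They are *accurate* if $\kappa(e)P(e)\le w(e)\le P(e)$ at every edge leaving an unexposed pair. Nothing is required at exposed pairs.

**Lemma 4.3.** With probability at least $1-\delta/3$, the weights are accurate before every episode.

*Proof.* Successive transitions from $x\notin B$ are i.i.d. Write $N=N(e)$ and $u=N(x)P(e)$. By Bernstein's inequality and a union bound, $|N-u|\le\sqrt{2u\iota}+\iota$ holds for all such edges and all sample sizes, except with probability $2MKe^{-\iota}\le\delta/3$. This inequality implies $u\le2N+4\iota$.

If $\alpha(e)\le1/2$, then $N\ge36\iota$. Hence $u\le3N$ and $|N-u|\le3\sqrt{N\iota}=\alpha(e)N$, which gives the claim. If $\alpha(e)>1/2$, the claim is trivial. ∎

### 4.3 The NOTES Algorithm

A *notebook* is a set of edges from distinct steps. The number of notebooks of size at most $j$ is at most
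$$D_j=\sum_{i=0}^{j}\binom{H-1}{i}(S^2A)^i .$$
We have $D_0=1$, and $2^j\le D_j\le(eHS^2A/j)^j$ for $1\le j\le H-1$. Given a parameter $\beta\in[1,\sqrt K]$, set
$$\eta_j=\frac{MD_j}{\beta\sqrt K},\qquad m=\max\Big\{j\le H-1:\ \eta_j\le\frac1{6\iota}\Big\},\qquad\gamma=\frac{\delta}{6K^H}.$$
If no $j\ge0$ qualifies, the algorithm plays arbitrarily.

**The notebook graph.** The root is $(\varnothing,s_1)$, and there are two kinds of node.

- At $(f,s)$ the learner makes an *action choice* $(f,s,a)$. Before the last step, this leads to the node $(f,e)$ with weight $w(e)$, for each edge $e=(s,a,s')$.
- At $(f,e)$ the learner makes a *writing choice*. It either skips and moves to $(f,s')$ or, if $|f|<m$, writes and moves to $(f\cup\{e\},s')$. These moves have weight one.

A choice $c$ made with notebook $f$ has learning rate $\eta_c=\eta_{|f|}$. Each notebook has at most $3M$ choices, so there are at most $3MD_m\le K$ choices in total. Let $\Omega$ be the set of flows, let $\mu^\circ$ be the flow of uniformly random choices, and put $\Omega'=(1-\gamma)\Omega+\gamma\mu^\circ$.

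> **Algorithm 1: NOTES**
>
> At the start of each epoch, freeze $\alpha,w,\kappa$, build the notebook graph, and set $\rho_0=0$. In the $t$-th episode of the epoch:
>
> 1. Compute
> $$\mu_t=\arg\min_{\mu\in\Omega'}\ \sum_{i<t}\langle\mu,g_i\rangle+\Psi(\mu),\qquad \Psi(\mu)=\sum_c\frac1{\eta_c}\ln\frac1{\mu(c)}.$$
> 2. At each node, choose with probability proportional to $\mu_t$. After traversing an edge of weight zero, leave the graph and play action 1 until the episode ends.
> 3. Let $e_1,\dots,e_{H-1}$ be the edges and $y_1,\dots,y_H$ the losses. For the action choice $c$ made at step $h$, set $\hat y_t(c)=y_h\prod_{i<h}\kappa(e_i)$. For all other choices, set $\hat y_t(c)=0$.
> 4. For every choice $c$, set $\rho_t(c)=\max\{\rho_{t-1}(c),1/\mu_t(c)\}$ and
> $$g_t(c)=(1+2\eta_c)\frac{\hat y_t(c)}{\mu_t(c)}-\frac{\rho_t(c)-\rho_{t-1}(c)}{2\eta_c}.$$
> 5. Update the counts, which are never reset. If an edge count has just reached one of $1,2,4,\dots$, start a new epoch.

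**Why wrong notebooks are harmless.** At a canonical notebook, Lemma 4.2 makes the adversary's factor the same on every incoming route. Dividing by $\mu_t(c)$ then removes the learner's own influence. At other notebooks, the estimate $\hat y_t(c)/\mu_t(c)$ can have enormous bias and variance. However, the comparator never visits them, and the cost of a log-barrier update depends only on the product $\mu_t(c)g_t(c)$, which is always bounded.

**Regret guarantees.** The following results are proved in Appendices A and B.

**Theorem 4.4.** For every environment of Section 2.1, with probability at least $1-\delta$, NOTES satisfies
$$\mathrm{Reg}(\pi)\le4\iota^3H^2S^2A\Big(\beta+\frac{D_{\Lambda(\pi)}}{\beta}\Big)\sqrt K$$
for all policies $\pi$ simultaneously. It uses $\mathrm{poly}(H,S,A,K,\ln(1/\delta))$ arithmetic operations, with a degree independent of $\Lambda$.

If $\Lambda$ is known, taking $\beta=\sqrt{D_\Lambda}$ gives regret $\tilde O(H^2S^2A\sqrt{D_\Lambda K})$. This bound is trivial when $D_\Lambda>K$. With no prior knowledge, taking $\beta=1$ gives $\tilde O(H^2S^2A\,D_{\Lambda(\pi)}\sqrt K)$.

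**Corollary 4.5.** In an $n$-player game of depth $\Lambda$, let every player independently run NOTES for $K\ge D_\Lambda$ episodes, with $\beta=\sqrt{D_\Lambda}$ and confidence parameter $\delta/(2n)$. With probability at least $1-\delta$, the uniform mixture of the $K$ joint policies is an $\varepsilon$-CCE with
$$\varepsilon=\tilde O\big(H^2S^2A\sqrt{D_\Lambda/K}\big).$$
The bound is polylogarithmic in $n$ and independent of the number of hidden states. In a two-player constant-sum game, the two marginal mixtures form a $2\varepsilon$-Nash equilibrium.

## 5 Hard Environments

We now show the limits of Theorem 4.4. Both theorems below are proved in Appendix C.

**Unknown locations and unknown depth.** For a given learner, let $R_j$ be the supremum of $\mathbb E\max_\pi\mathrm{Reg}(\pi)$ over environments of depth at most $j$.

**Theorem 5.1.** Let $S=3$ and $1\le\Lambda\le H-2$, and suppose $N:=\binom{H-2}{\Lambda}(A-1)^\Lambda\ge2^{\Lambda+3}$. Every learner satisfies
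$$R_\Lambda\ge\min\Big\{\frac{K}{2^{\Lambda+4}},\ \frac{NK}{2^{4\Lambda+10}R_0}\Big\}.$$
This holds even for oblivious adversaries whose kernels and losses ignore the record.

Since $R_0\le R_\Lambda$, we get $R_\Lambda\ge2^{-2\Lambda-5}\sqrt{NK}$ whenever $K\ge N$. Also, $D_\Lambda\le(54e)^\Lambda N$ when $S=3$. So for three states and large $K$, the tradeoff between $\beta$ and $D_\Lambda/\beta$ is optimal up to a factor $2^{O(\Lambda)}$ and a fixed polynomial in $H,A,\ln K$.

**A moving attack.** Efficiency requires the exposed set to stay fixed. Bounding the number of attacks in each episode is not enough.

**Theorem 5.2.** Let $S=A=2$. Consider oblivious sequences of MDPs whose kernels each differ from one known kernel at a single step, which may vary between episodes. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no learner running in time $\mathrm{poly}(H,K)$ has expected regret $\mathrm{poly}(H)K^{1-c}$ for a constant $c>0$.

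**A hidden safe path.** One cannot replace $\Lambda(\pi)$ by the number of exposed pairs that $\pi$ itself visits. Take one state per step and a secret sequence of $H-1$ actions, and expose every other action at those steps. Let the final loss be zero if the record is empty and one otherwise. The secret policy meets no exposed pair, yet finding it takes order $A^{H-1}$ episodes.

## 6 Conclusion

NOTES achieves $\sqrt K$ regret in polynomial time against opponents who act at unknown states. Its regret is exponential only in the number of interactions along a trajectory, and it yields independent equilibrium learning in games with sparse interactions.

Several limitations remain. Our lower bound determines the exponents of $H$ and $A$ up to additive constants, but not the exponent of $S$. We have not optimized the factor $H^2S^2A$. Finally, depth is defined through possible paths, however unlikely. It would be useful to replace it by the expected number of interactions.

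## References

- Abbasi-Yadkori, Bartlett, Kanade, Seldin, Szepesvári. Online learning in Markov decision processes with adversarially chosen transition probability distributions. NeurIPS 2013.
- Agarwal, Luo, Neyshabur, Schapire. Corralling a band of bandit algorithms. COLT 2017.
- Chen, Luo, Wei. Impossible tuning made possible: A new expert algorithm and its applications. COLT 2021.
- De Hauwere, Vrancx, Nowé. Learning multi-agent state space representations. AAMAS 2010.
- Fiegel, Ménard, Kozuno, Munos, Perchet, Valko. Adapting to game trees in zero-sum imperfect information games. ICML 2023.
- Foster, Gentile, Mohri, Zimmert. Adapting to misspecification in contextual bandits. NeurIPS 2020.
- Foster, Golowich, Kakade. Hardness of independent learning and sparse equilibrium computation in Markov games. ICML 2023.
- Håstad. Some optimal inapproximability results. JACM 2001.
- Jin, Jin, Luo, Sra, Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. ICML 2020.
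- Jin, Liu, Rouyer, Chang, Wei, Luo. No-regret online reinforcement learning with adversarial losses and transitions. NeurIPS 2023.
- Kozuno, Ménard, Munos, Valko. Learning in two-player zero-sum partially observable Markov games with perfect recall. NeurIPS 2021.
- Lattimore. The Pareto regret frontier for bandits. NeurIPS 2015.
- Lee, Luo, Wei, Zhang. Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. NeurIPS 2020.
- Liu, Luo, Ratliff, Zhang. Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649, 2026.
- Liu, Wang, Jin. Learning Markov games with adversarial opponents: Efficient algorithms and fundamental limits. ICML 2022.
- Melo, Veloso. Learning of coordination: Exploiting sparse interactions in multiagent systems. AAMAS 2009.
- Oliehoek, Witwicki, Kaelbling. Influence-based abstraction for multiagent systems. AAAI 2012.
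- Peshkin, Meuleau, Kaelbling. Learning policies with external memory. ICML 1999.
- Schlisselberg, Lancewicki, Mansour. Online learning in MDPs with partially adversarial transitions and losses. arXiv:2602.09474, 2026.
- Tian, Wang, Yu, Sra. Online learning in unknown Markov games. ICML 2021.
- Wang, Ji, Shi, Zou. Minimax optimal adversarial reinforcement learning. arXiv:2611.38536, 2026.
- Wei, Luo. More adaptive algorithms for adversarial bandits. COLT 2018.
- Zimin, Neu. Online learning in episodic Markovian decision processes by relative entropy policy search. NeurIPS 2013.

## A Regret of NOTES

Within an epoch, we index episodes by $t=1,\dots,T$. We write $\mathbb E_t$ for expectation given the past and the adversary's choice for episode $t$.

The uniform rule gives each route a choice probability of at least $(2A)^{-H}$. Hence every $\mu\in\Omega'$ satisfies $\gamma\mu^\circ\le\mu\le(2A)^H\mu^\circ$. Any two members of $\Omega'$ therefore agree coordinatewise within a factor $e^L$, where
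$$L=\ln\big((2A)^H/\gamma\big)\le H\iota/4 .$$

### A.1 The Log-Barrier Update

**Lemma A.1.** In every epoch, for every $u\in\Omega'$,
$$\sum_{t,c}\hat y_t(c)\le\sum_t\langle u,g_t\rangle+(2L+1)\sum_c\frac1{\eta_c}.$$

*Proof.* Put $b_t(c)=1-\rho_{t-1}(c)/\rho_t(c)\in[0,1]$. Whenever $b_t(c)>0$, we have $\rho_t(c)=1/\mu_t(c)$. Thus
$$z_t(c):=\eta_c\mu_t(c)g_t(c)=\eta_c(1+2\eta_c)\hat y_t(c)-b_t(c)/2\ \ge-1/2 .$$

Let $F_t(\mu)=\Psi(\mu)+\sum_{i<t}\langle\mu,g_i\rangle$, let $\mu_{T+1}$ minimize $F_{T+1}$ over $\Omega'$, and write $r_c=\mu_{t+1}(c)/\mu_t(c)$. By first-order optimality, $F_t(\mu_{t+1})-F_t(\mu_t)$ is at least the Bregman divergence of $\Psi$. Therefore
$$F_{t+1}(\mu_{t+1})-F_t(\mu_t)\ge\sum_c\frac{r_c-1-\ln r_c+r_cz_t(c)}{\eta_c}\ge\sum_c\frac{\ln(1+z_t(c))}{\eta_c}.$$
The last step applies $x-1\ge\ln x$ to $x=r_c(1+z_t(c))$. Summing over $t$ and using $F_{T+1}(\mu_{T+1})\le F_{T+1}(u)$ gives
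$$\sum_{t,c}\frac{\ln(1+z_t(c))}{\eta_c}\le\sum_t\langle u,g_t\rangle+\Psi(u)-\Psi(\mu_1)\le\sum_t\langle u,g_t\rangle+L\sum_c\frac1{\eta_c}.\tag{1}$$

Now drop indices and write $z=p-b/2$ with $p=\eta(1+2\eta)\hat y$. Since $\eta\le1/6$, we have $(1+2\eta)^2\le2$, so $p-p^2\ge\eta\hat y$. For $z\ge-1/2$,
$$\ln(1+z)\ge z-z^2\ge p-p^2-b/2-b^2/4\ge\eta\hat y-b .$$
Finally, $\sum_tb_t(c)\le1+\ln(\rho_T(c)/\rho_1(c))\le1+L$. Substituting into (1) proves the lemma. ∎

### A.2 Estimates at Canonical Notebooks

Call an action choice $c=(f,s,a)$ of the epoch's graph *sound* if $f=\mathrm{nb}(\tau)$ for some $G$-path $\tau$ from $s_1$ to $s$. For such a choice, let $r=(e_1,\dots,e_j)$ list the edges of $f$ that leave exposed pairs, with $e_i=(x_i,s_i')$. Define
$$\bar\ell_t(c)=\ell_t((s,a),r)\prod_{i=1}^j\frac{P_t(s_i'\mid x_i,(e_1,\dots,e_{i-1}))}{w(e_i)}.$$
The denominators are positive because $c$ is reachable.

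**Lemma A.2.**

1. Every action choice satisfies $\mathbb E_t\hat y_t(c)\le K^{H-1}\mu_t(c)$.
2. In an accurate epoch, every sound choice satisfies $\mathbb E_t\hat y_t(c)\le\mu_t(c)\bar\ell_t(c)$.
3. In an accurate epoch, every $\pi$ with $\Lambda(\pi)\le m$ has a flow $\mu^\pi\in\Omega$ supported on notebooks of size at most $\Lambda(\pi)$. The action choices in its support are sound, and summing over them gives $\sum_c\mu^\pi(c)\bar\ell_t(c)\le V_t(\pi)$ for all $t$.

*Proof.* Routes through $c=(f,s,a)$ correspond to paths $\tau$ from $s_1$ to $s$ that contain $f$ and have positive weights. An edge of positive weight has been traversed before, so these are $G$-paths.

Let $\sigma(\tau)$ be the product of the learner's choice probabilities on the route, including that of $c$. Let $p_t(e\mid\tau)$ be the true transition probability of $e$, given the part of $\tau$ before it. Then
$$\mu_t(c)=\sum_\tau\sigma(\tau)\prod_{e\in\tau}w(e),$$
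$$\mathbb E_t\hat y_t(c)=\sum_\tau\sigma(\tau)\,\ell_t((s,a),\mathrm{rec}(\tau))\prod_{e\in\tau}\kappa(e)\,p_t(e\mid\tau).$$

Part (1) follows from $\kappa(e)/w(e)\le N(x)/N(e)\le K$.

For part (2), Lemma 4.2 shows that every $\tau$ in the sum has record $r$. Use $\kappa P\le w$ on edges leaving unexposed pairs, and $\kappa\le1$ on the others. Each term of the second sum is then at most $\bar\ell_t(c)$ times the matching term of the first.

For part (3), let $\mu^\pi$ be the flow of the rule that acts by $\pi$ and writes as in Definition 4.1. This rule needs at most $\Lambda(\pi)\le m$ entries, and its action choices are sound. Expand $\sum_c\mu^\pi(c)\bar\ell_t(c)$ over paths. On edges leaving exposed pairs, the weights cancel and leave $P_t$. The result is the path expansion of $V_t(\pi)$, restricted to paths of positive weight and with $P$ replaced by $w\le P$ on the other edges. Since losses are nonnegative, it is at most $V_t(\pi)$. ∎

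**Lemma A.3.** With probability at least $1-\delta/3$, every sound choice in every accurate epoch satisfies
$$\sum_tg_t(c)\le(1+10\iota\eta_c)\sum_t\bar\ell_t(c).$$

*Proof.* Fix an epoch index and condition on the history at its start. This determines the graph, $\mu_1$, and whether the epoch is accurate. Suppose it is accurate. Fix a sound $c$ and an integer $0\le q\le\lceil L/\ln2\rceil$. Put
$$R=\frac{2^q}{\mu_1(c)},\qquad\lambda=6\iota\eta_c\le1,\qquad X_t=\frac{\hat y_t(c)}{\mu_t(c)}\mathbf 1\{\rho_t(c)\le R\}.$$
Then $X_t\in[0,R]$ and $\mathbb E_tX_t\le\bar\ell_t(c)$. Convexity and $e^\lambda-1\le\lambda+\lambda^2$ give
$$\mathbb E_te^{\lambda X_t/R}\le\exp\big(\lambda(1+\lambda)\bar\ell_t(c)/R\big).$$
Apply Markov's inequality to the resulting supermartingale, stopped at the end of the epoch. Except with probability $e^{-\iota}$,
$$\sum_tX_t\le(1+\lambda)\sum_t\bar\ell_t(c)+R\iota/\lambda .$$
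There are at most $K$ epochs, $K$ choices and $H\iota$ values of $q$. The total failure probability is thus at most $K^2H\iota e^{-\iota}\le\delta/3$.

On the remaining event, take the least $q$ with $R\ge\rho_T(c)$. All the indicators then equal one, and $R\le2\rho_T(c)$. Hence
$$\sum_tg_t(c)\le(1+2\eta_c)\Big[(1+6\iota\eta_c)\sum_t\bar\ell_t(c)+\frac{\rho_T(c)}{3\eta_c}\Big]-\frac{\rho_T(c)}{2\eta_c}.$$
Since $\eta_c\le1/(6\iota)$, the coefficient of $\rho_T(c)$ is nonpositive, and $(1+2\eta_c)(1+6\iota\eta_c)\le1+10\iota\eta_c$. ∎

### A.3 Proof of Theorem 4.4

We show that
$$\mathrm{Reg}(\pi)\le10\iota\eta_{\Lambda(\pi)}HK+3\iota^3HM\beta\sqrt K+17HM\sqrt{\iota K}+H.\tag{2}$$
Since $\iota\ge9$, this implies the stated bound. If $m$ is undefined or $\Lambda(\pi)>m$, the first term exceeds $HK$ and (2) is trivial. So assume $\Lambda(\pi)\le m$.

**Damping.** Every edge satisfies $1-\kappa(e)\le2\alpha(e)$. At the $i$-th traversal of an edge, the frozen value of $\max\{1,N(e)\}$ is at least $i/2$, so $\alpha(e)\le3\sqrt{2\iota/i}$. Write $N_K(e)$ for the final count. The total observed loss exceeds the total of all $\hat y_t(c)$ by at most
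$$2H\sum_e\sum_{i\le N_K(e)}3\sqrt{2\iota/i}\le12H\sqrt{2\iota}\sum_e\sqrt{N_K(e)}\le17H\sqrt{\iota MHK}\le17HM\sqrt{\iota K}.$$

**The comparator.** In each epoch, apply Lemma A.1 with $u=(1-\gamma)\mu^\pi+\gamma\mu^\circ$. At writing choices, $g_t\le0$. On the events of Lemmas 4.3 and A.3, Lemma A.2(3) therefore gives
$$(1-\gamma)\sum_t\langle\mu^\pi,g_t\rangle\le(1+10\iota\eta_{\Lambda(\pi)})\sum_tV_t(\pi).$$
Summed over epochs, this is at most $\sum_kV_k(\pi)+10\iota\eta_{\Lambda(\pi)}HK$.

**The uniform flow.** The weights leaving a pair sum to at most one, so $\mu^\circ$ has mass at most $H$ on action choices. Let $Z$ be the sum, over all episodes, of $2\gamma\sum_c\mu^\circ(c)\hat y_t(c)/\mu_t(c)$. It bounds the total of $\gamma\langle\mu^\circ,g_t\rangle$ from above. By Lemma A.2(1), $\mathbb EZ\le2\gamma HK^H=H\delta/3$. Thus $Z\le H$ with probability at least $1-\delta/3$.

**Regularization.** There are at most $M\log_2(2K)\le M\iota$ epochs, and $2L+1\le H\iota$. Since $2^m\le D_m\le K$, we also have $m+1\le\iota$. Therefore
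$$\sum_c\frac1{\eta_c}\le\sum_{j=0}^m\frac{3MD_j}{\eta_j}\le3\iota\beta\sqrt K .$$
The last term of Lemma A.1 thus totals at most $3\iota^3HM\beta\sqrt K$.

Adding these four contributions gives (2). The three events used do not depend on $\pi$, and they hold together with probability at least $1-\delta$.

**Running time.** Step 1 is a convex program with at most $K$ variables and explicit linear constraints. Positive weights are at least $1/(2K)$, and coordinates in $\Omega'$ are at least $\gamma(4AK)^{-H}$. The relevant magnitudes therefore have polynomially bounded logarithms. The ellipsoid method finds $\tilde\mu_t\in\Omega'$ with objective gap at most $K^{-6}$ in polynomially many operations.

This precision suffices. The gap bounds the Bregman divergence from the exact minimizer, so $\tilde\mu_t(c)/\mu_t(c)=1+O(K^{-3})$. Use $\tilde\mu_t$ in steps 2–4. Lemmas A.2 and A.3 hold with $\tilde\mu_t$ in place of $\mu_t$, and each logarithm in (1) changes by $O(K^{-3})$. There are $K$ episodes and at most $K$ choices, and $1/\eta_c\le K$. The total change is $O(1)$, which the slack between (2) and the stated bound absorbs. ∎

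## B Convergence to Equilibrium

*Proof of Corollary 4.5.* Fix a player $i$ and an episode. The other players' rules for this episode are determined by the past. Let $W$ collect the hidden states and the other players' paths and coins up to step $h$.

The joint probability of $W$ and player $i$'s own path and coins is a product of two factors. The first consists of $i$'s choice probabilities and unexposed transition probabilities, and does not involve $W$. The second consists of everything else. It depends on $i$'s path only through its record, since the record determines $i$'s signals and the outcomes of its exposed moves.

The conditional law of $W$ therefore depends only on $h$ and the record, whatever policy $i$ uses. So $i$'s mean loss, and its transition law at an exposed pair, depend only on the current pair and the record. At records of probability zero, define them arbitrarily within the allowed edges. This is an environment of Section 2.1, in which $V_k(\pi)$ is the loss from deviating to $\pi$.

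Apply Theorem 4.4 to each player. By Azuma's inequality, each player's observed total loss is within $O(H\sqrt{K\ln(2n/\delta)})$ of the sum of its conditional expectations, except with probability $\delta/(2n)$. A union bound and division by $K$ give the CCE claim. In a two-player constant-sum game, adding the two CCE inequalities bounds the duality gap of the marginal mixtures by $2\varepsilon$. ∎

## C Analysis of the Hard Environments

### C.1 Proof of Theorem 5.1

Put $p=2^{-\Lambda}$, $\varepsilon=\min\{1/4,\ p^3N/(256R_0)\}$ and $\Delta=p\varepsilon/2$. The states are $0$, $1$ and an absorbing state $\bot$.

**The null environment.** At step 1, action 1 leads to $\bot$ at no loss. Every other action *enters* state $0$ at loss $\Delta$.

At steps $2,\dots,H-1$ there is no loss, and action 1 keeps the state. Any other action taken in state $0$ or $1$ is a *trial*. It leads to $\bot$ with probability $1/2$, and otherwise to a uniform bit.

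At step $H$ the loss is $1/2$ in $\bot$ and $b\oplus\xi$ in state $b$, where $\xi$ is a fresh fair bit in each episode. This environment has depth zero. If $T_0$ is the expected number of entries, then $\Delta T_0\le R_0$.

**The alternatives.** Let $\theta$ specify $\Lambda$ of the middle steps and a trial action at each. There are $N$ such choices. In each episode, draw independent fair bits $z_h$ for the steps of $\theta$, and draw $\xi\sim\mathrm{Bernoulli}(1/2-\varepsilon)$.

The specified trial at step $h$ sends $b$ to $\bot$ or to $b\oplus z_h$, each with probability $1/2$. The final loss in state $b$ is $b\oplus\xi\oplus\bigoplus_hz_h$. Everything else is unchanged. All these bits can be drawn in advance, so this is a distribution over oblivious Markov environments of depth $\Lambda$.

Call an episode a *hit* if it makes all the trials of $\theta$ and ends outside $\bot$. Let $n_\theta$ be the number of hits. Given the past, the path has the same law as in the null environment. If the path ends outside $\bot$ without a hit, some $z_h$ is unused, so the final loss is a fair bit. On a hit, the final loss is Bernoulli with mean $1/2\pm\varepsilon$. The chain rule gives
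$$\mathrm{KL}(\mathbb P_0\Vert\mathbb P_\theta)\le4\varepsilon^2\,\mathbb E_0n_\theta .$$

**Counting hits.** Let $J$ be the number of trials in an episode. After an entry, the quantity $2^{\text{trials so far}}\,\mathbf 1\{\text{state}\ne\bot\}$ is a martingale of mean one. A surviving episode hits $\binom J\Lambda\le2^J$ alternatives. Hence $\sum_\theta\mathbb E_0n_\theta\le T_0$.

Fix $\theta$ with $\mathbb E_0n_\theta\le T_0/N$. Its divergence is at most $8\varepsilon R_0/(pN)\le p^2/32$. Pinsker's inequality, $T_0\le K$ and $N\ge8/p$ now give
$$\mathbb E_\theta n_\theta\le K\,(1/N+p/8)\le pK/4 .$$

**Regret.** Under $\theta$, the policy that enters and makes exactly the trials of $\theta$ has expected loss $\Delta+1/2-p\varepsilon$ per episode. The learner's expected total loss is at least $K/2-\varepsilon\,\mathbb E_\theta n_\theta$. Therefore
$$R_\Lambda\ge K(p\varepsilon-\Delta)-\varepsilon pK/4=\varepsilon pK/4 .$$
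Substituting $\varepsilon$ proves the theorem. ∎

### C.2 Proof of Theorem 5.2

We use the following result of Håstad (2001): approximating the value of Max-Cut within any constant ratio above $16/17$ is NP-hard.

Take a graph on $\{1,\dots,H\}$ whose maximum cut contains a fraction $c^*\ge1/2$ of the edges. States and actions are bits, the initial state is $0$, and the known kernel keeps the state unchanged. In each episode, draw a uniform graph edge $i<j$ and a fair bit $z$. At step $i$, action $a$ leads to state $a\oplus z$. The only loss is $\mathbf 1\{s\oplus z=a\}$ at step $j$, which equals $\mathbf 1\{a_i=a_j\}$.

Fix a deterministic policy, and let $x$ be its action sequence when it sees only the state $0$. With probability $1/2$ we have $z=x_i$, and the policy then plays $x$ throughout. Its expected loss is therefore at least $v=(1-c^*)/2$. The same holds for randomized policies.

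The value $v$ is attained by playing a maximum cut until the state changes, and afterwards playing the opposite of the action that preceded the change.

Run the assumed learner for a sufficiently large $K=\mathrm{poly}(H)$. Its conditional mean loss is at least $v$ in every episode. Its expected average loss is at most $v+\mathrm{poly}(H)K^{-c}$. By Markov's and Azuma's inequalities, its observed average loss is within $10^{-3}$ of $v$ with probability at least $2/3$. This estimates $c^*$ within $0.002$, so $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎

## D Additional Related Work

### D.1 Multi-Agent Learning

**Unobserved opponents.** Tian et al. (2021) and Liu et al. (2026) avoid exponential regret by competing with a minimax value. We compete with the best history-dependent response to the opponents' actual play. Foster et al. (2023) prove that independent no-regret learning is hard in general Markov games, so a result like Corollary 4.5 needs some structural restriction.

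**Sparse interactions.** Melo and Veloso (2009) and De Hauwere et al. (2010) give algorithms that learn where other agents matter. We know of no regret guarantees for them. The factorization in Appendix B is a form of influence-based abstraction (Oliehoek et al., 2012). Treating memory writes as actions appears in Peshkin et al. (1999).

### D.2 Tools from Online Learning

**Upper bounds.** Log-barrier regularization is standard (Agarwal et al., 2017; Wei and Luo, 2018). Lee et al. (2020) obtain high-probability bounds from a negative term proportional to the largest inverse probability. We produce that term with a bonus, in the manner of Foster et al. (2020). The correction for unequal learning rates follows Chen et al. (2021). Lower-confidence transition weights, frozen over epochs, are used by Jin et al. (2023). What we add is the canonical notebook, and an analysis with pathwise damping that needs valid estimates only on the comparator's support.

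**Lower bounds.** Hiding an action sequence behind random state labels follows Tian et al. (2021). The tradeoff argument in Theorem 5.1 follows Lattimore (2015). Abbasi-Yadkori et al. (2013) and Liu et al. (2022) prove computational hardness when transitions may change at every step. Theorem 5.2 needs only one changed step per episode.
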